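\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pb}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Big\lVert #1\Big\rVert}
\newcommand{\un}{\mathbf u}
\newcommand{\agg}{\textsc{Agg}}
\newcommand{\geomed}{\textsc{GeoMed}}
\newcommand{\clipmean}{\textsc{ClipMean}}
\newcommand{\Ps}{P_\star}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The exact dose of the poison of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many poisoned data points are needed to control a linear regression trained with the geometric median or the clipped mean of the gradients. For $H$ honest points with isotropic features in dimension $D$, Hoang proved that $13H/\sqrt D$ poisons can make any target model \emph{stationary}. We prove that a fixed set of $(1+o(1))\sqrt{H+\kappa^2H^2}$ poisons makes training \emph{converge} to the target from a given initialization, and that this number is optimal, leading constant included. Here $\kappa$ is an explicit parameter of the feature distribution, and $\kappa^2\approx 2/(\pi D)$ in the isotropic case. The result requires no isotropy, no moment assumption and no relation between $H$ and $D$. We also treat unknown initializations, correct the known statement for logistic regression, and prove Hoang's conjecture on source-based learning.
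\end{abstract}

\section{Introduction}

A standard way to protect gradient descent from poisoned data is to replace the average of the gradients by a robust aggregate~\cite{BEGS17}, such as their geometric median~\cite{CSX17} or their clipped mean. A minority of the inputs then has a bounded effect on each step.

However, Hoang~\cite{Hoa24} showed that this guarantee says little in high dimension. Consider $H$ honest points with isotropic features in $\R^D$, and $P$ poisons. The main theorem of~\cite{Hoa24} states that, if
\begin{equation}\label{eq:hoang}
D\ge1024,\qquad H\ge 6272\,D\ln D,\qquad D\ge169\,H^2/P^2,
\end{equation}
then with probability at least $1-2/D$ the poisoners can turn a given target model into a stationary point of robustified linear or logistic regression.

This leaves two questions. The first is whether training actually goes to the target. A stationary point need not attract anything, and we will meet cases where the attack of~\cite{Hoa24} just freezes the model at its initial value. The second is how many poisons are really needed, since~\eqref{eq:hoang} has no converse and covers only isotropic features. We answer both.

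\paragraph{Contributions.}
First, for linear regression, we prove that the threshold for arbitrary model manipulation is $\Ps=\sqrt{H+\kappa^2H^2}$, with $\kappa$ defined in~\eqref{eq:kappa}. Slightly above $\Ps$, a fixed poisoned set makes the iterates converge exactly to the target. Slightly below, some targets cannot even be made stationary. Under the first two conditions of~\eqref{eq:hoang}, this replaces $169$ by $0.7$ and stationarity by convergence. The asymptotically optimal constant is $2/\pi$.

Second, we show that $D$ more poisons for the clipped mean, and $20D^{3/2}$ more for the geometric median, make training converge to the target from \emph{every} initialization.

Third, we treat logistic regression, where the statement of~\cite{Hoa24} needs a correction, and we prove the conjecture of~\cite[Section 5.1]{Hoa24} on source-based learning, without logarithmic loss.

\paragraph{Literature review.}
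The closest work is~\cite{Hoa24}. We take from it the setting and the idea of comparing $P$ with the sum of the normalized honest gradients. That idea has an older counterpart in robust statistics, where the breakdown point of generalized M-estimators of regression is known to decay like $1/\sqrt D$~\cite{MBY79,MYZ89}. The isotropic value of $\kappa$, and the weighted $\ell_1$ loss of Appendix~\ref{app:everywhere}, appear in that literature. Those results concern the bias of an estimator given infinitely many samples. They do not cover the term $\sqrt H$, or the trajectory of training.

Without robust aggregation, attacks that aim at a given model are studied in~\cite{KSL22,SMS21,LKY23}. We reuse their gradient cancellation, as well as an obstruction for the logistic loss found by Lu, Kamath and Yu~\cite{LKY23}. Data poisoning is related to gradient attacks in~\cite{FGHV22}, and experimentally in~\cite{BEU24}.

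Our attack on the geometric median combines three known ideas. Identical vectors of small norm were used against Krum in~\cite{XKG19}. The set of geometric medians that a strategic participant can enforce is described in~\cite{EFGH23}. Examples aligned with the desired displacement are used in machine teaching~\cite{LDH17}. For the clipped mean, we use the fact that clipping preserves convexity in generalized linear models~\cite{SSTT21}. We know of no earlier use of a degree argument to select the limit of gradient descent.

\paragraph{Structure.}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the main theorem and explains its proof. Section~\ref{sec:general} covers more general cases, and Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the appendix.

\section{Setting}\label{sec:setting}

A model $\theta\in\R^D$ is trained on $N$ feature-label pairs $(x_n,y_n)$. We write $g_n(\theta)$ for the gradient of the loss of the $n$-th pair. Norms are Euclidean for vectors and spectral for matrices.

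\paragraph{Linear regression.} Labels are real and $g_n(\theta)=(\theta^Tx_n-y_n)x_n$. We call $\theta^Tx_n-y_n$ the residual.

\paragraph{Logistic regression.} Labels lie in $\{0,1\}$ and $g_n(\theta)=(\sigma(\theta^Tx_n)-y_n)x_n$, where $\sigma(t)=1/(1+e^{-t})$.

\subsection{Poisoning attacks}

We have $N=H+P$. The pairs indexed by $h\in[H]$ are honest. They are i.i.d., and our only standing assumption is that $\pb[v^Tx=0]=0$ for every $v\ne0$. The law of the label given the feature is arbitrary. The other $P$ pairs are chosen freely by the poisoners, once, before training starts.

Let $\un(z)\triangleq z/\norm z$, with $\un(0)\triangleq0$. The feature distribution enters our threshold through
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max_{\norm v=1}\E\,|v^T\un(x)|.
\end{equation}
If the features are isotropic, meaning that their law is orthogonally invariant, then $\kappa$ equals $\kappa_D\triangleq\sqrt{2/\pi}\,/\,\E\norm Z$, where $Z\sim\mathcal N(0,I_D)$. Since $\norm Z$ has variance at most $1$,
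\begin{equation}\label{eq:kappaD}
\frac{2}{\pi D}\le\kappa_D^2\le\frac{2}{\pi(D-1)}.
\end{equation}

\subsection{Learning with the geometric median or clipped mean}

Fix $\Delta>0$ and let $\un_\Delta(z)\triangleq\min\{\norm z,\Delta\}\,\un(z)$. The two aggregation rules are
\[
\clipmean(z_1,\dots,z_N)\triangleq\frac1N\sum_n\un_\Delta(z_n),\qquad
\geomed(z_1,\dots,z_N)\in\arg\min_z\sum_n\norm{z_n-z}.
\]
A \emph{run} with learning rate $\eta>0$ is a sequence that satisfies
\[
\theta_{t+1}=\theta_t-\eta\,\agg\big(g_1(\theta_t),\dots,g_N(\theta_t)\big),
\]
where any geometric median may be used if there are several. A model is \emph{stationary} if $0$ is a possible value of the aggregate at that model. By continuity, the limit of a convergent run is stationary. So the following notion is stronger than the one studied in~\cite{Hoa24}.

\begin{definition}
The poisons \emph{steer training from $\theta_0$ to $\alpha$} if every run started at $\theta_0$ converges to $\alpha$.
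\end{definition}

Each rule comes with one side condition. For \clipmean{}, we call $\eta$ \emph{stable} if $\eta\norm{\frac1H\sum_hx_hx_h^T}\le1$. This is the usual step size condition for least squares on the honest data. For \geomed{}, we call the segment $[\theta_0,\alpha]$ \emph{regular} if $\pb[y=\theta^Tx]=0$ for each of its points $\theta$. With continuous label noise, all segments are regular. With noiseless labels $y=\beta^Tx$, the regular segments are those that avoid $\beta$. Some such condition is needed, since a run started at $\beta$ then never moves if $P<H$.

Finally, we set
\[
S(\theta)\triangleq\sum_{h\in[H]}\un(g_h(\theta)),\qquad M(\theta)\triangleq\sum_{h\in[H]}\un_\Delta(g_h(\theta)).
\]

\section{Main result}\label{sec:main}

Throughout, $\delta\in(0,1)$ is a failure probability, $L\triangleq\ln(6H/\delta)$, and
\[
\Ps\triangleq\sqrt{H+\kappa^2H^2},\qquad
P_+\triangleq\Ps+4\sqrt{\Ps L}+6L,\qquad
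P_-\triangleq\Ps-4\sqrt{\Ps/\delta}.
\]

\begin{theorem}\label{th:main}
Consider linear regression with $\agg\in\{\clipmean,\geomed\}$, for any $D\ge1$ and $H\ge1$.
\begin{enumerate}
\item[(i)] Let $P\ge P_+$. Fix an initialization $\theta_0$ and a target $\alpha$, with $[\theta_0,\alpha]$ regular in the case of \geomed{}. With probability at least $1-\delta$, for every learning rate (every stable one in the case of \clipmean{}), there are $P$ poisons that steer training from $\theta_0$ to $\alpha$.
\item[(ii)] Let $P<P_-$. There is a target $\alpha$ such that, with probability at least $1-\delta$, no $P$ poisons make $\alpha$ stationary, and no run converges to $\alpha$. This holds even if the poisoners may choose $P$ arbitrary new gradients at each step.
\end{enumerate}
\end{theorem}

\subsection{Five remarks on the main theorem}

\paragraph{Sharpness.}
Since $\Ps\ge\sqrt H$, both $P_+$ and $P_-$ are $(1+o(1))\Ps$ as $H\to\infty$ with $\delta$ fixed. This is uniform in the dimension and in the data distribution. In particular, fixed poisoned data and adaptive gradient attacks have the same threshold.

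\paragraph{Quantitative comparison.}
For isotropic features and large $D$, the threshold reads $P^2\approx H+\frac2\pi H^2/D$. Under the first two conditions of~\eqref{eq:hoang}, with $\delta=2/D$, the inequality $D\ge0.7H^2/P^2$ implies $P\ge P_+$ (Appendix~\ref{app:final}). For $H=100P$ and large $H$, the critical dimension is about $6{,}400$, whereas~\eqref{eq:hoang} asks for $1{,}690{,}000$. For $D\gg H$, the threshold is $\sqrt H$, to be compared with the bound $728\sqrt{H\ln D}$ mentioned in~\cite{Hoa24}.

\paragraph{Anisotropy.}
Averaging over $v$ in~\eqref{eq:kappa} shows that $\kappa\ge\kappa_D$. So isotropic features are the ones for which arbitrary manipulation is cheapest. In general, $2/(\pi\kappa^2)$ plays the role of the dimension.

\paragraph{The attacks.}
Against \geomed{}, the poisons are $P$ copies of the single pair
\begin{equation}\label{eq:attack}
x=\sqrt\gamma\,\un(\alpha-\theta_0),\qquad y=\alpha^Tx,
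\end{equation}
for any small enough $\gamma>0$. They do not depend on the honest sample. The run is then exactly
\begin{equation}\label{eq:run}
\theta_t=\alpha+(1-\eta\gamma)^t(\theta_0-\alpha).
\end{equation}
Against \clipmean{}, the poisons depend on the honest sample, and one of them is obtained by a nonconstructive argument.

\paragraph{Speed.}
In the Gaussian model, a few more poisons make~\eqref{eq:run} fast, with only a logarithmic dependence on the dimension.

\begin{proposition}\label{prop:speed}
Let $x\sim\mathcal N(0,I_D)$ and $y=\beta^Tx+\xi$, with independent noise $\xi\sim\mathcal N(0,\nu^2)$. Suppose that $\norm{\theta-\beta}^2+\nu^2\ge s^2$ on $[\theta_0,\alpha]$, where $s>0$. Let $\varepsilon>0$, let $D$ be large enough in terms of $\varepsilon$, and let $P\ge P_++6\varepsilon\Ps$. With probability at least $1-\delta$, the attack~\eqref{eq:attack} on \geomed{} yields~\eqref{eq:run} with
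\[
\gamma=\min\Big\{\frac1\eta,\ \frac{\varepsilon s}{\norm{\alpha-\theta_0}\ln D}\Big\}.
\]
\end{proposition}

\subsection{Key intuition}

As observed in~\cite{Hoa24}, each honest point pulls with at most unit force along its own feature, and these forces mostly cancel. What remains has a systematic part of norm at most $\kappa H$, and a nearly orthogonal fluctuation of norm about $\sqrt H$. The number $\Ps$ is the corresponding hypotenuse.

The geometric median only sees the directions in which its inputs lie. Seen from a point $z$ close to $0$, the honest gradients lie in almost the same directions as seen from $0$. So a little more than $\Ps$ copies of $z$ hold the median exactly at $z$. As long as the poisoned gradient stays small, the learner therefore performs plain gradient descent on the poison, and the honest data have no effect.

With the clipped mean, training minimizes a convex loss, and cancelling the honest gradients makes $\alpha$ a minimizer. But clipping makes this loss piecewise affine far from the data. So there may be a whole polyhedron of minimizers, and isolating $\alpha$ may cost $D$ poisons, which can be far more than $\Ps$. We instead add one poison with a feature in direction $v$. It forces the limit of the run to be $\alpha+f(v)$ with $f(v)\perp v$. Thus $f$ is a tangent vector field on a sphere, and $f(-v)=f(v)$. If such a field is continuous, it must vanish somewhere.

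\subsection{Proof sketch}

The proof has four steps. First, Appendix~\ref{app:concentration} bounds the sum of the honest forces from above and from below. Second, Appendix~\ref{app:geomed} makes the upper bound uniform along $[\theta_0,\alpha]$ and under small shifts $z$, which gives the poisoners control of the geometric median. Third, Appendix~\ref{app:clip} shows that, for the clipped mean, two more poisons turn stationarity into convergence. One makes the field $f$ continuous, and the other is placed at a zero of $f$. Appendix~\ref{app:final} assembles these steps.

\section{More general cases}\label{sec:general}

\subsection{Unknown initialization}

Linear models are commonly initialized at $0$. A defender might try to keep the initialization and the learning rates secret instead. The next theorem bounds what can be gained in this way.

\begin{theorem}\label{th:everywhere}
Consider linear regression, and suppose that the law of $y$ given $x$ has no atoms. Let $P\ge P_++D$ for \clipmean{}, or $P\ge P_++20D^{3/2}$ for \geomed{}. Fix a target $\alpha$. With probability at least $1-\delta$, there are $P$ poisons and a number $\bar\eta>0$ with the following property. Training converges to $\alpha$ from every initialization, for all positive learning rates $(\eta_t)$ such that $\sum_t\eta_t=\infty$ and $\eta_t\le\bar\eta$ for large $t$.

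Conversely, for either rule, if $P<\max\{P_-,D\}$, then there is a target for which, with probability at least $1-\delta$, no $P$ poisons have this property.
\end{theorem}

Since $\Ps\ge\kappa_DH$, the threshold is still $(1+o(1))\Ps$ when $H\gg D^{3/2}$ for \clipmean{}, and when $H\gg D^2$ for \geomed{}. The proof (Appendix~\ref{app:everywhere}) exhibits a convex Lyapunov function for \geomed{} training.

\subsection{Logistic regression}

Lemma 1 of~\cite{Hoa24} asserts that every vector $g$ is the gradient at $\alpha$ of some data point. For the logistic loss, this holds only if $\alpha^Tg\ge-\omega$, where $\omega\triangleq\max_{t>0}t\sigma(-t)\approx0.278$; see~\cite[Example 2]{LKY23}. The following statement takes this into account.

\begin{theorem}\label{th:logistic}
Consider logistic regression.
\begin{enumerate}
\item[(i)] For \clipmean{} and any honest set, $P\ge1$ poisons can make $\alpha$ stationary if and only if
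\[
\norm{M(\alpha)}\le P\Delta\quad\text{and}\quad\alpha^TM(\alpha)\le P\omega.
\]
In that case, for every $\theta_0$ and every stable $\eta\le1/(25\Delta^2)$, there are $P+4$ poisons that steer training from $\theta_0$ to $\alpha$. If $\norm\alpha\le\omega/\Delta$ and $P\ge P_+$, then $P$ poisons suffice to do so, with probability at least $1-\delta$.
\item[(ii)] For \geomed{} and any dataset, either all models are stationary or none is. If $P\ge P_+$, then with probability at least $1-\delta$, for all $\theta_0,\alpha,\eta$ and every large enough number $T$ of steps, $P$ copies of a single poison yield $\theta_T=\alpha$.
\end{enumerate}
\end{theorem}

Part (i) reaches every linear classifier, since rescaling $\alpha$ does not change its decisions. Some restriction on $\norm\alpha$ is necessary: Appendix~\ref{app:logistic} shows that the theorem of~\cite{Hoa24} fails for the clipped mean and large logistic targets. Part (ii) shows that making a target stationary for the geometric median just freezes training. This is why it is stated for a finite horizon.

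\subsection{All targets at once}

The sample may be used to choose the target, and even the honest labels, at an extra cost of order $\sqrt H$ poisons. Let $R\triangleq\max_{\norm v=1}\sum_h|v^T\un(x_h)|$.

\begin{proposition}\label{prop:uniform}
Consider linear regression on any honest set with nonzero features, and let $P>R+2$. For all $\theta_0$, $\alpha$ and $\eta$, there are $P$ poisons that steer training from $\theta_0$ to $\alpha$, provided that $\eta$ is stable (for \clipmean{}), or that no point of $[\theta_0,\alpha]$ has two vanishing honest residuals (for \geomed{}). For i.i.d.\ features, $R\le\kappa H+2\sqrt H+\sqrt{H\ln(1/\delta)/2}$ with probability at least $1-\delta$.
\end{proposition}

\subsection{Source-based learning}

Suppose now that there are $H$ honest and $P$ poisonous \emph{sources}, and that the aggregation rule receives the average gradient of each source. Honest source $h$ holds $N_h\ge1$ points. Hoang conjectured that the theorem of~\cite{Hoa24} extends to this setting when $D\ge\tilde\Omega\big((\sum_h\sqrt{N_h})^2/P^2\big)$. This is true, even if each source labels its data in its own way.

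\begin{proposition}\label{prop:sources}
Let all honest features be i.i.d.\ and isotropic. Let $\varepsilon\in(0,1]$, $H\ge6D\ln D/\varepsilon^2$ and $D\ge(1+\varepsilon)(\sum_h\sqrt{N_h})^2/P^2$. With probability at least $1-1/D$, for all honest labels and all targets $\alpha$, the poisonous sources can make $\alpha$ stationary. This holds for both models and both rules, with the restriction $\norm\alpha\le\omega/\Delta$ for logistic regression with \clipmean{}.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Under the geometric median or the clipped mean, about $\sqrt{H+\kappa^2H^2}$ poisons are necessary and sufficient to choose the outcome of a linear regression.

Our results concern full-batch training with these two rules. They do not apply to spectral filters~\cite{DKK19,PSBR20}, and we did not try to hide the poisons from data sanitization. Two questions remain within our setting. We do not know whether the last poison of our attack on the clipped mean can be computed efficiently. We also do not know whether the term $D^{3/2}$ in Theorem~\ref{th:everywhere} can be reduced to $O(D)$.

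\newpage
\appendix
\begin{center}\huge Appendix\end{center}

Appendices~\ref{app:concentration} to~\ref{app:final} prove Theorem~\ref{th:main} and Proposition~\ref{prop:speed}. Appendices~\ref{app:everywhere} to~\ref{app:uniform} prove the results of Section~\ref{sec:general}.

\section{The sum of the honest forces}\label{app:concentration}

We repeatedly use $\kappa H\le\Ps$ and $\sqrt H\le\Ps$. We also use that $\E(v^T\un(x))^2\le\E|v^T\un(x)|\le\kappa$ for every unit vector $v$.

\subsection{Upper bound}

Recall Bousquet's inequality~\cite{Bou02}. Let $Z=\sup_f\sum_{h\in[H]}f(X_h)$, where the $X_h$ are i.i.d.\ and $f$ ranges over a countable class with $\E f=0$, $\E f^2\le\tau^2$ and $|f|\le B$. Then, with probability at least $1-e^{-L}$,
\[
Z\le\E Z+\sqrt{2L(H\tau^2+2B\,\E Z)}+BL/3.
\]

\begin{lemma}\label{lem:upper}
For a fixed $\theta$ and either model, each of $\norm{S(\theta)}$ and $\norm{M(\theta)}/\Delta$ is at most $P_+-5L$ with probability at least $1-2e^{-L}$.
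\end{lemma}

\begin{proof}
Both $S(\theta)$ and $M(\theta)/\Delta$ are sums of i.i.d.\ vectors $X_h\in[-1,1]\cdot\un(x_h)$. The mean $\mu$ of $X_h$ thus satisfies $\norm\mu\le\kappa$. Let $W=\sum_h(X_h-\mu)$, so that $\E\norm W\le\sqrt H$. For $\norm v\le1$, the function $v^T(X-\mu)$ is centered, is bounded by $2$, and has variance at most $\kappa$.

Apply Bousquet's inequality to the single vector $v=\un(\mu)$, and then to a countable dense set of unit vectors. With probability at least $1-2e^{-L}$, we obtain $\un(\mu)^TW\le a$ and $\norm W\le\sqrt H+b$, where
\[
a=\sqrt{2\Ps L}+2L/3,\qquad b=\sqrt{10\Ps L}+2L/3.
\]
Then $\norm{H\mu+W}^2\le\kappa^2H^2+2\kappa Ha+\norm W^2\le(\kappa H+a)^2+(\sqrt H+b)^2$. The triangle inequality in $\R^2$ gives
\[
\norm{H\mu+W}\le\Ps+\sqrt{12\Ps L}+\tfrac{2\sqrt2}3L\le P_+-5L.\qedhere
\]
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
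For linear regression, there is a target $\alpha$ such that, with probability at least $1-\delta$, we have $\norm{g_h(\alpha)}>\Delta$ for all $h\in[H]$, and $\norm{S(\alpha)}\ge P_-$.
\end{lemma}

\begin{proof}
Let $v$ attain the maximum in~\eqref{eq:kappa}, and let $X_h=\operatorname{sign}(v^Tx_h)\un(x_h)$. Almost surely $v^Tx_h\ne0$, so $X_h$ is a unit vector. Take $\alpha=sv$ with $s$ large enough. Then, with probability at least $1-\delta/2$, all $h$ satisfy $\un(g_h(\alpha))=X_h$ and $\norm{g_h(\alpha)}>\Delta$.

The mean $\mu$ of $X_h$ satisfies $v^T\mu=\kappa$ and $\norm\mu\le\kappa$, so $\norm\mu=\kappa$. Let $Q=\norm{\sum_hX_h}^2=H+2\sum_{h<k}X_h^TX_k$. Then $\E Q=\Ps^2-\kappa^2H\ge\Ps^2-\Ps$. Moreover, $\operatorname{Var}(X_1^TX_2)\le\kappa$ and $\operatorname{Cov}(X_1^TX_2,X_1^TX_3)=\operatorname{Var}(\mu^TX_1)\le\kappa^3$. Terms with disjoint indices are independent, so
\[
\operatorname{Var}Q\le4\Big(\binom H2\kappa+H(H-1)(H-2)\kappa^3\Big)\le\kappa H(2H+4\kappa^2H^2)\le4\Ps^3.
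\]
By Chebyshev's inequality, $Q\ge\Ps(\Ps-1-\sqrt{8\Ps/\delta})\ge\Ps P_-$ with probability at least $1-\delta/2$. This implies $\sqrt Q\ge P_-$.
\end{proof}

\section{Controlling the geometric median}\label{app:geomed}

\subsection{Preliminaries}

We use two elementary inequalities. The first holds for all $g$ and $z$, and the second for $g\ne0$:
\begin{align}
\norm{g-z}&\ge\norm g-\un(g)^Tz,\label{eq:subgrad}\\
\norm{\un(g-z)-\un(g)}&\le2\norm z/\norm g.\label{eq:lip}
\end{align}
The next lemma is the first-order condition used in~\cite{EFGH23,Hoa24}.

\begin{lemma}\label{lem:median}
Let $g_1,\dots,g_H,z\in\R^D$ and $m=\norm{\sum_h\un(g_h-z)}$.
\begin{enumerate}
\item[(a)] If $m\le P$, then $z$ is a geometric median of $g_1,\dots,g_H$ and $P$ copies of $z$. If $m<P$, it is the only one.
\item[(b)] If $z\notin\{g_1,\dots,g_H\}$ is a geometric median of $g_1,\dots,g_H$ and any $P$ other vectors, then $m\le P$.
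\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:subgrad}, moving from $z$ to $z+w$ increases the sum of distances by at least $(P-m)\norm w$. (b) The honest part of the sum of distances is differentiable at $z$, with a gradient of norm $m$. The other part is $P$-Lipschitz.
\end{proof}

\subsection{Controlling a whole segment}

We say that the poisoners \emph{control $[\theta_0,\alpha]$ at scale $\rho>0$} if
\[
\Norm{\sum_h\un(g_h(\theta)-z)}<P\qquad\text{for all }\theta\in[\theta_0,\alpha]\text{ and }\norm z\le\rho.
\]

\begin{lemma}\label{lem:control}
For linear regression, suppose that the poisoners control $[\theta_0,\alpha]$ at scale $\rho$. If $0<\gamma\le1/\eta$ and $\gamma\norm{\alpha-\theta_0}\le\rho$, then under the attack~\eqref{eq:attack}, the only \geomed{} run from $\theta_0$ is~\eqref{eq:run}.
\end{lemma}

\begin{proof}
At a point $\theta$ of the segment, each poison has gradient $z=\gamma(\theta-\alpha)$, and $\norm z\le\rho$. By Lemma~\ref{lem:median}(a), $z$ is the unique geometric median. The next iterate is $\alpha+(1-\eta\gamma)(\theta-\alpha)$, which is again on the segment.
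\end{proof}

The obstacle to such control is the presence of small honest gradients. We measure it by
\[
f_h(\theta)\triangleq\frac{\rho}{\max\{\rho,\norm{g_h(\theta)}\}},\qquad q(\rho)\triangleq\max_{\theta\in[\theta_0,\alpha]}\E f_1(\theta).
\]

\begin{lemma}\label{lem:segment}
For linear regression, if $P\ge P_+-1+4Hq(\rho)$, then with probability at least $1-\delta$ the poisoners control $[\theta_0,\alpha]$ at scale $\rho$.
\end{lemma}

\begin{proof}
Each residual is affine along the segment. Hence $f_h$ is continuous, and is nondecreasing and then nonincreasing along the segment. Its total variation is at most $2$. By dominated convergence, its expected variation over $[\theta_0,\theta]$ is continuous in $\theta$. We can thus cut the segment into at most $2H$ deterministic closed pieces $J$, on each of which the expected variation is at most $1/H$.

Fix a piece $J$ and an endpoint $\theta_J$ of it. Let $Y_J=\sum_h\max_Jf_h$. Its terms are independent and lie in $[0,1]$, and $\E Y_J\le Hq(\rho)+1$. Since $\E e^{Y_J}\le e^{(e-1)\E Y_J}$, Markov's inequality gives $Y_J\le2Hq(\rho)+2+L$ with probability at least $1-e^{-L}$. By Lemma~\ref{lem:upper}, $\norm{S(\theta_J)}\le P_+-5L$ with probability at least $1-2e^{-L}$. So both bounds hold for all pieces with probability at least $1-6He^{-L}=1-\delta$.

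Now let $\theta\in J$ and $\norm z\le\rho$. We claim that
\[
\norm{\un(g_h(\theta)-z)-\un(g_h(\theta_J))}\le2\max_Jf_h.
\]
This is trivial if $\max_Jf_h=1$. Otherwise $\norm{g_h}>\rho$ on $J$. The residual then has constant sign on $J$, so $\un(g_h(\theta_J))=\un(g_h(\theta))$, and the claim follows from~\eqref{eq:lip}. Summing over $h$,
\[
\Norm{\sum_h\un(g_h(\theta)-z)}\le\norm{S(\theta_J)}+2Y_J\le P_+-3L+4+4Hq(\rho).
\]
This is less than $P$, because $3L>3\ln6>5$.
\end{proof}

\section{From stationarity to convergence for the clipped mean}\label{app:clip}

This appendix is deterministic, and it covers both linear and logistic regression.

\subsection{Preliminaries}

Let $\phi_n'(s)$ be the projection of $s-y_n$ (or of $\sigma(s)-y_n$ in the logistic case) on the interval $[-\Delta/\norm{x_n},\Delta/\norm{x_n}]$. This function is nondecreasing and $1$-Lipschitz. Let $\phi_n$ be a primitive of it. As noted in~\cite{SSTT21}, the clipped mean is then the gradient of the convex function
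\[
\mathcal L(\theta)\triangleq\frac1N\sum_n\phi_n(\theta^Tx_n).
\]
We call a dataset \emph{$\eta$-smooth} if $\eta\norm{\sum_nx_nx_n^T}\le N$. In this case $\nabla\mathcal L$ is $(1/\eta)$-Lipschitz. The honest set is $\eta$-smooth when $\eta$ is stable, and adding points with $\eta\norm x^2\le1$ preserves this property. The next lemma is classical.

\begin{lemma}\label{lem:gd}
Suppose that the dataset is $\eta$-smooth and that $\mathcal L$ has a minimizer. Let $0<\eta_t\le\eta$ and $\sum_t\eta_t=\infty$. Then the iterates converge to a minimizer, and their distance to each minimizer is nonincreasing.
\end{lemma}

\begin{proof}
For any minimizer $z$, smoothness and convexity give
\[
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\eta_t}2\norm{\nabla\mathcal L(\theta_t)}^2\le\mathcal L(z)+\frac{\norm{\theta_t-z}^2-\norm{\theta_{t+1}-z}^2}{2\eta_t}.
\]
So $\norm{\theta_t-z}$ and $\mathcal L(\theta_t)$ are nonincreasing, and $\sum_t\eta_t(\mathcal L(\theta_{t+1})-\mathcal L(z))<\infty$. Hence $\mathcal L(\theta_t)\to\min\mathcal L$. The iterates are bounded, so they have a cluster point, which is a minimizer. Taking it as $z$ proves convergence.
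\end{proof}

We also need a standard variant of the hairy ball theorem, which holds in every dimension.

\begin{lemma}\label{lem:hairy}
Let $\mathbb S$ be the unit sphere of a Euclidean space $V\ne\{0\}$. If $f:\mathbb S\to V$ is continuous, with $f(v)\perp v$ and $f(-v)=f(v)$ for all $v$, then $f$ has a zero.
\end{lemma}

\begin{proof}
If $\dim V=1$, then $f=0$. Otherwise, suppose that $f$ has no zero. The maps $v\mapsto\cos(\tau)v+\sin(\tau)\un(f(v))$, for $\tau\in[0,\pi/2]$, form a homotopy in $\mathbb S$ from the identity to the even map $\un\circ f$. By approximating, symmetrizing and normalizing, $\un\circ f$ is homotopic to a smooth even map. Under such a map, the preimages of a regular value come in antipodal pairs, so its degree mod $2$ is $0$. This degree is a homotopy invariant and equals $1$ for the identity~\cite[\S4]{Mil65}, a contradiction.
\end{proof}

\subsection{Pins}

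\begin{lemma}\label{lem:pin}
Fix $\alpha$ and $\eta$. To each unit vector $v$ we can attach a \emph{pin}, made of one data point for linear regression and of two for logistic regression, with the following properties.
\begin{enumerate}
\item[(a)] Its features satisfy $\eta\norm x^2\le1$.
\item[(b)] Its total clipped loss is minimal exactly on the hyperplane $\alpha+v^\perp$.
\item[(c)] The gradient of this loss is continuous in $(v,\theta)$, and is the same for $v$ and $-v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For linear regression, take $(\epsilon v,\epsilon\alpha^Tv)$ with $\epsilon=\eta^{-1/2}$. Its clipped gradient is $\un_\Delta(\epsilon^2vv^T(\theta-\alpha))$.

For logistic regression, take $\epsilon>0$ with $\eta\epsilon^2\le1$, $\epsilon\le\Delta$ and $\epsilon\norm\alpha\le1$. For $|b|\le\norm\alpha$, the map $c\mapsto c\,\sigma(cb)$ has derivative $\sigma(cb)(1+cb\,\sigma(-cb))>0$ on $[0,\epsilon]$. Its value at $\epsilon$ is at least $\epsilon\sigma(-1)>\epsilon/4$. So it equals $\epsilon/4$ at a unique $c(b)\in(0,\epsilon)$, which is continuous in $b$. Take the points $(c(\alpha^Tv)v,0)$ and $(-c(-\alpha^Tv)v,0)$. They are exchanged when $v$ is replaced by $-v$. Their gradients are never clipped, and equal $\pm\epsilon v/4$ at $\alpha$. Their total loss is thus a strictly convex function of $v^T\theta$, which is minimal at $v^T\alpha$.
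\end{proof}

\subsection{Two pins suffice}

\begin{lemma}\label{lem:steer}
Let $\alpha$ be stationary for \clipmean{} on an $\eta$-smooth dataset. For every $\theta_0$, one can add two pins so that the run from $\theta_0$ with learning rate $\eta$ converges to $\alpha$.
\end{lemma}

\begin{proof}
\emph{The minimizers.} Since $\nabla\mathcal L(\alpha)=0$, we have $\mathcal L(\alpha+d)-\mathcal L(\alpha)=\frac1N\sum_nb_n(x_n^Td)$, where
\[
b_n(s)=\phi_n(\alpha^Tx_n+s)-\phi_n(\alpha^Tx_n)-\phi_n'(\alpha^Tx_n)s.
\]
Each $b_n$ is convex and nonnegative, and its zero set is a closed interval $I_n\ni0$. So $\alpha+d$ is a minimizer if and only if $x_n^Td\in I_n$ for all $n$.

\emph{The first pin.} Let $E$ be the set of indices $n$ such that $0$ is not interior to $I_n$. For $n\in E$, choose a sign $s_n$ with $s_nI_n\subset[0,\infty)$. Let $v_1$ be a unit vector such that $\sum_{n\in E}s_nx_n\in\R v_1$, and add the pin of $v_1$. The set of minimizers becomes $\alpha+C$, where $C$ is the convex set
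\[
C=\{d\perp v_1:\ x_n^Td\in I_n\text{ for all }n\}.
\]
For $d\in C$, the numbers $s_nx_n^Td$ with $n\in E$ are nonnegative and sum to zero, so they all vanish. Thus $C$ lies in the subspace $V$ of vectors orthogonal to $v_1$ and to all $x_n$ with $n\in E$. Conversely, since $0$ is interior to the other intervals, there is $r>0$ such that $C$ contains every $d\in V$ with $\norm d\le r$. If $V=\{0\}$, then $\alpha$ is the only minimizer, and any second pin works by Lemma~\ref{lem:gd}. So assume $V\ne\{0\}$.

\emph{The second pin.} For a unit vector $v\in V$, add the pin of $v$ as well, and let $\theta_t(v)$ be the run from $\theta_0$. The set of minimizers is now $\alpha+(C\cap v^\perp)$. By Lemma~\ref{lem:gd}, $\theta_t(v)\to\alpha+f(v)$ for some $f(v)\in C\cap v^\perp$. By Lemma~\ref{lem:pin}(c), $f(-v)=f(v)$, and each $\theta_t(v)$ is continuous in $v$. If $f$ is continuous, Lemma~\ref{lem:hairy} gives a $v$ with $f(v)=0$, and we are done.

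\emph{Continuity of $f$.} Fix $v$ and $\varepsilon\in(0,1)$, and let $d=f(v)$. Choose $t$ with $\norm{\theta_t(v)-\alpha-d}\le\varepsilon$. All unit vectors $w\in V$ close enough to $v$ satisfy $\norm{\theta_t(w)-\theta_t(v)}\le\varepsilon$ and $|w^Td|\le\varepsilon r$. For such a $w$, let
\[
d'=(1-\varepsilon)\big(d-(w^Td)w\big).
\]
Then $d'\perp w$. Also $d'=(1-\varepsilon)d+\varepsilon e$ for some $e\in V$ with $\norm e\le r$, so $d'\in C$. Hence $\alpha+d'$ is a minimizer for the dataset that contains the pin of $w$. By Lemma~\ref{lem:gd},
\[
\norm{f(w)-d'}\le\norm{\theta_t(w)-\alpha-d'}\le2\varepsilon+\norm{d-d'}.
\]
Since $\norm{d-d'}\le\varepsilon(\norm d+r)$, we get $\norm{f(w)-f(v)}\le2\varepsilon(1+\norm d+r)$. So $f$ is continuous.
\end{proof}

\section{Proof of the sharp threshold (Theorem~\ref{th:main})}\label{app:final}

For linear regression, any vector $g$ is the gradient at $\alpha$ of the data point
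\begin{equation}\label{eq:invert}
x=\un(g)/\sqrt\eta,\qquad y=\alpha^Tx-\sqrt\eta\,\norm g,
\end{equation}
which satisfies $\eta\norm x^2\le1$.

\begin{proof}[Proof of (i) for \geomed{}]
The functions $\theta\mapsto\E f_1(\theta)$ are continuous on the segment. As $\rho\downarrow0$, they decrease pointwise to $\pb[g_1(\theta)=0]$, which is $0$ by regularity. By Dini's theorem, $q(\rho)\to0$. Choose $\rho$ with $4Hq(\rho)\le1$, and apply Lemmas~\ref{lem:segment} and~\ref{lem:control}.
\end{proof}

Regularity is not needed for mere stationarity, which follows from Lemma~\ref{lem:upper} and from Lemma~\ref{lem:median}(a) with $z=0$.

\begin{proof}[Proof of (i) for \clipmean{}]
By Lemma~\ref{lem:upper}, $\norm{M(\alpha)}\le(P-2)\Delta$ with probability at least $1-\delta$. Add $P-2$ copies of~\eqref{eq:invert} with $g=-M(\alpha)/(P-2)$. Clipping leaves $g$ unchanged, so $\alpha$ becomes stationary. The dataset is $\eta$-smooth, and Lemma~\ref{lem:steer} provides the last two poisons.
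\end{proof}

\begin{proof}[Proof of (ii)]
Take the target and the event of Lemma~\ref{lem:lower}. Then $\norm{S(\alpha)}>P$ and $M(\alpha)=\Delta S(\alpha)$. Suppose that $\theta_t\to\alpha$ for some choice of poisoned gradients at each step. The aggregates $G_t=(\theta_t-\theta_{t+1})/\eta$ then tend to $0$. For \clipmean{}, we have $\norm{M(\theta_t)}\le N\norm{G_t}+P\Delta$. For \geomed{}, since all $g_h(\alpha)$ are nonzero, Lemma~\ref{lem:median}(b) gives $\norm{\sum_h\un(g_h(\theta_t)-G_t)}\le P$ for large $t$. In both cases, letting $t\to\infty$ yields $\norm{S(\alpha)}\le P$, a contradiction. This also rules out stationarity, which is the case of a constant run.
\end{proof}

\paragraph{The constant $0.7$.}
Assume isotropy, the first two conditions of~\eqref{eq:hoang} and $\delta=2/D$. Let $A=H/\sqrt D$. By~\eqref{eq:kappaD}, $\Ps^2/A^2\le D/H+2D/(\pi(D-1))\le0.64$. Moreover $L\le2\ln H$, $A\ge200\sqrt H$ and $H\ge4\cdot10^7$, so $L\le3\cdot10^{-5}A$. Hence $P_+\le0.82A\le\sqrt{0.7}\,A$.

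\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Let $\rho=\varepsilon s/\ln D$ and $a=2\varepsilon/(\sqrt D\ln D)$, so that $a\le1$ for large $D$. At each point of the segment, the residual equals $s'Z$ with $s'\ge s$ and $Z\sim\mathcal N(0,1)$. If $\norm{x_1}\ge\sqrt D/2$, then $f_1(\theta)\le\min\{1,a/|Z|\}$. The Chernoff bound gives $\pb[\norm{x_1}^2\le D/4]\le(e^{3/4}/4)^{D/2}\le e^{-D/4}$. Since the density of $|Z|$ is at most $1$,
\[
q(\rho)\le e^{-D/4}+a+\int_a^1\frac az\,dz+a=(1+o(1))\frac{\varepsilon}{\sqrt D}\qquad\text{as }D\to\infty.
\]
By~\eqref{eq:kappaD}, $\Ps\ge0.79H/\sqrt D$. So $4Hq(\rho)\le6\varepsilon\Ps$ for large $D$, and Lemmas~\ref{lem:segment} and~\ref{lem:control} apply.
\end{proof}

\section{Convergence from every initialization (Theorem~\ref{th:everywhere})}\label{app:everywhere}

\begin{lemma}\label{lem:sym}
Let $u_1,\dots,u_K$ be i.i.d.\ unit vectors. For either choice of sign,
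\[
\E\max_{\norm v=1}\ \pm\sum_i\big(|v^Tu_i|-\E|v^Tu_i|\big)\le2\sqrt K.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent uniform signs. By symmetrization, the left side is at most $2\E\max_v\sum_i\epsilon_i|v^Tu_i|$. By the contraction principle~\cite[Section 4.2]{LT91}, removing the $1$-Lipschitz function $|\cdot|$ can only increase this quantity. This leaves $2\E\norm{\sum_i\epsilon_iu_i}\le2\sqrt K$.
\end{proof}

\begin{proof}[Proof for \clipmean{}]
By Lemma~\ref{lem:upper} and~\eqref{eq:invert}, with probability at least $1-\delta$, we can make $\alpha$ stationary with $P-D$ poisons. Add the pins of the $D$ vectors of a basis. Then $\alpha$ is the unique minimizer of $\mathcal L$, and Lemma~\ref{lem:gd} applies with $\bar\eta=1/\max_n\norm{x_n}^2$.
\end{proof}

\begin{proof}[Proof for \geomed{}]
\emph{The poisons.} By Lemma~\ref{lem:upper}, we may assume $Q\triangleq\lfloor\norm{S(\alpha)}\rfloor\le P_+$, so that $K\triangleq P-Q\ge20D^{3/2}$. We use poisons of two kinds.

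The $K$ \emph{anchors} are pairs $(a_i,\alpha^Ta_i)$, with $a_i$ independent and uniform on the unit sphere. By Lemma~\ref{lem:sym} and~\eqref{eq:kappaD}, with positive probability,
\begin{equation}\label{eq:anchors}
\min_{\norm v=1}\sum_i|v^Ta_i|\ge\sqrt K\,(\kappa_D\sqrt K-2)\ge15D-9D^{3/4}\ge4D+2.
\end{equation}
The other $Q$ poisons are pairs $(c_j,\alpha^Tc_j+\xi_j)$, drawn independently, with $\xi_j$ uniform in $[1,2]$ and $c_j$ uniform in a spherical cap around $\un(S(\alpha))$. Let $U(\theta)\triangleq\sum_{n\in[N]}\un(g_n(\theta))$. Then $U(\alpha)=S(\alpha)-\sum_jc_j$, so $\norm{U(\alpha)}\le1$ if the cap is small enough.

Almost surely, any $D$ honest features are linearly independent. Since the labels have no atoms, almost surely no $D+1$ honest residuals have a common zero. The same two facts hold for the poisons, except that $D+1$ anchors have the single common zero $\alpha$. Fix poisons that satisfy these facts and~\eqref{eq:anchors}. Below, $d\triangleq\norm{\theta-\alpha}$.

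\emph{Few gradients are small.} Any $2D+1$ data points include $D+1$ honest points or $D+1$ poisons. So their residuals define an injective affine map of $\theta$, which has no zero other than possibly $\alpha$. The norm of such a map is at least a positive constant times $d$. As there are finitely many subsets, there is $c>0$ such that, for every $\theta$, at most $2D$ indices satisfy $\norm{g_n(\theta)}<cd$.

\emph{The Lyapunov function.} Let $F(\theta)\triangleq\sum_n|\theta^Tx_n-y_n|/\norm{x_n}$. It is convex and $N$-Lipschitz, and $U(\theta)$ is a subgradient of it at $\theta$. Use~\eqref{eq:anchors} for the anchors, and the subgradient $U(\alpha)$ for the sum of the other terms. This gives
\begin{equation}\label{eq:sharp}
(4D+1)\,d\le F(\theta)-F(\alpha)\le Nd.
\end{equation}
Since $F(\theta)-F(\alpha)\le U(\theta)^T(\theta-\alpha)$, it follows that $\norm{U(\theta)}\ge4D+1$ for $\theta\ne\alpha$.

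\emph{Two bounds on the median.} Let $\Phi_\theta(z)\triangleq\sum_n\norm{g_n(\theta)-z}$, and let $G$ be any minimizer of $\Phi_\theta$. For each $z$, the map $\theta\mapsto\Phi_\theta(z)$ is $\Lambda$-Lipschitz, with $\Lambda\triangleq\sum_n\norm{x_n}^2$. The anchors have zero gradient at $\alpha$, so~\eqref{eq:subgrad} gives $\Phi_\alpha(G)-\Phi_\alpha(0)\ge(K-1)\norm G\ge\norm G$. As $\Phi_\theta(G)\le\Phi_\theta(0)$, we obtain
\begin{equation}\label{eq:G}
\norm G\le2\Lambda d.
\end{equation}
In particular, training stays at $\alpha$ once it is there. Now let $\theta\ne\alpha$, $s=cd/N$ and $z=s\,\un(U(\theta))$. For every vector $g$,
\[
\norm{g-z}\le\norm g-\un(g)^Tz+\min\big\{2s,\ s^2/(2\norm g)\big\}.
\]
Use the first term of the minimum for the at most $2D$ small gradients, and the second for the others. Then
\begin{equation}\label{eq:gap}
\Phi_\theta(0)-\Phi_\theta(G)\ge\Phi_\theta(0)-\Phi_\theta(z)\ge s\norm{U(\theta)}-4Ds-\frac{Ns^2}{2cd}\ge\frac{cd}{2N}.
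\end{equation}

\emph{Descent.} Let $\theta'=\theta-\eta G$. We use the convexity of $F$, then~\eqref{eq:subgrad}, and then~\eqref{eq:gap} with the Lipschitz property of $\Phi$:
\[
F(\theta)-F(\theta')\ge\eta\,U(\theta')^TG\ge\eta\big(\Phi_{\theta'}(0)-\Phi_{\theta'}(G)\big)\ge\eta\Big(\frac{cd}{2N}-2\Lambda\eta\norm G\Big).
\]
By~\eqref{eq:G}, this is at least $\eta cd/(4N)$ when $\eta\le\bar\eta\triangleq c/(16N\Lambda^2)$. By~\eqref{eq:sharp}, each such step multiplies $F-F(\alpha)$ by at most $1-\eta c/(4N^2)$. Since $\sum_t\eta_t=\infty$, we get $F(\theta_t)\to F(\alpha)$, and~\eqref{eq:sharp} gives $\theta_t\to\alpha$.
\end{proof}

\begin{proof}[Proof of the converse]
The case $P<P_-$ is Theorem~\ref{th:main}(ii). Let $P<D$, and take the target and the event of Lemma~\ref{lem:lower}. Suppose that some poisons have the stated property, so that $\alpha$ is stationary. Pick $w\ne0$ orthogonal to their features. For small $\varepsilon>0$, the poisoned gradients, and the normalized and clipped honest gradients, are the same at $\alpha+\varepsilon w$ as at $\alpha$. Stationarity only depends on these vectors, since for \geomed{} it means $\norm{\sum_n\un(g_n)}\le\#\{n:g_n=0\}$. So the constant sequence $\alpha+\varepsilon w$ is a run, and it does not converge to $\alpha$.
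\end{proof}

\section{On logistic regression (Theorem~\ref{th:logistic})}\label{app:logistic}

The following lemma is the observation of~\cite{LKY23}, together with a bound on the feature norm.

\begin{lemma}\label{lem:inversion}
A vector $g$ is the logistic gradient at $\alpha$ of some data point if and only if $\alpha^Tg\ge-\omega$. In that case, the point can be chosen with $\norm x\le5\norm g$.
\end{lemma}

\begin{proof}
The gradient $g$ of a point $(x,y)$ satisfies $\alpha^Tg=t\sigma(t)\ge-\omega$, where $t=(1-2y)\alpha^Tx$.

Conversely, let $b=\alpha^Tg\ge-\omega$. The point $(cg,0)$ has gradient $c\,\sigma(cb)g$. By the intermediate value theorem, it suffices to find $c\in(0,5]$ with $c\,\sigma(cb)\ge1$. The maximizer $t_*$ of $t\sigma(-t)$ solves $t=1+e^{-t}$, so $t_*<\ln4$ and $\sigma(-t_*)>1/5$. If $5b\ge-t_*$, take $c=5$. Otherwise take $c=t_*/|b|<5$, for which $c\,\sigma(cb)=\omega/|b|\ge1$.
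\end{proof}

\begin{proof}[Proof of (i)]
Every clipped gradient $z$ at $\alpha$ satisfies $\norm z\le\Delta$ and $\alpha^Tz\ge-\omega$. Stationarity requires $P$ such vectors to sum to $-M(\alpha)$, so both conditions are necessary.

If they hold, apply Lemma~\ref{lem:inversion} to $g=-M(\alpha)/P$. Then $P$ copies of the resulting point make $\alpha$ stationary. Their features have norm at most $5\Delta$, so the dataset is $\eta$-smooth. Lemma~\ref{lem:steer} provides four more poisons that ensure convergence.

Finally, if $P\ge P_+$, Lemma~\ref{lem:upper} gives $\norm{M(\alpha)}\le(P-4)\Delta$ with probability at least $1-\delta$. If also $\norm\alpha\le\omega/\Delta$, both conditions hold with $P-4$ in place of $P$.
\end{proof}

\begin{proof}[Proof of (ii)]
The vector $\un(g_n(\theta))=(1-2y_n)\un(x_n)$ does not depend on $\theta$, so neither does stationarity. For the same reason $S$ is constant, and $\norm S\le P-1$ with probability at least $1-\delta$ by Lemma~\ref{lem:upper}.

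On this event, fix $\theta_0$ and $\alpha$. Let $m>0$ be the smallest norm of an honest gradient on $[\theta_0,\alpha]$. By~\eqref{eq:lip}, the poisoners control the segment at scale $\rho=m/(4H)$. Let $e=\un(\alpha-\theta_0)$. For $s\in[0,\rho]$, define
\[
b_0(s)=e^T\theta_0,\qquad b_{t+1}(s)=b_t(s)+\eta s\,\sigma(-s\,b_t(s)).
\]
These numbers are nondecreasing in $t$ and continuous in $s$. We have $b_t(0)=e^T\theta_0$ and $b_t(\rho)\to\infty$. So, for every large $T$, some $s$ satisfies $b_T(s)=e^T\alpha$. Use $P$ copies of $(se,1)$. Their gradient $-s\,\sigma(-s\,e^T\theta)e$ has norm at most $\rho$. By Lemma~\ref{lem:median}(a) and induction, for all $t\le T$, the iterate $\theta_t$ equals $\theta_0+(b_t(s)-b_0(s))e$ and lies on the segment. Hence $\theta_T=\alpha$.
\end{proof}

\paragraph{Large targets are out of reach for the clipped mean.}
Let the true model be $0$, so that the labels are fair coins. Fix a unit vector $v$ and let $\alpha=sv$. With probability $1-2^{-H}$, some honest point satisfies $(1-2y_h)v^Tx_h>0$. Its contribution to $\alpha^TM(\alpha)$ tends to infinity with $s$, while each other point contributes at least $-\omega$. So, for any $P$ and all large $s$, the second condition of Theorem~\ref{th:logistic}(i) fails with probability at least $1-2^{1-H}$. This happens in particular under~\eqref{eq:hoang}.

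\section{Uniform bounds (Propositions~\ref{prop:uniform} and~\ref{prop:sources})}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
For all $\theta$, we have $\norm{S(\theta)}\le R$ and $\norm{M(\theta)}\le R\Delta$. For \clipmean{}, we conclude as in Appendix~\ref{app:final}. For \geomed{}, by compactness, there is $m>0$ such that at each point of the segment at most one honest gradient has norm less than $m$. By~\eqref{eq:lip}, for $\norm z\le\rho$,
\[
\Norm{\sum_h\un(g_h(\theta)-z)}\le R+2+2H\rho/m.
\]
This is less than $P$ for small $\rho$, so Lemma~\ref{lem:control} applies.

Lemma~\ref{lem:sym} gives $\E R\le\kappa H+2\sqrt H$. Changing one feature changes $R$ by at most $1$, so McDiarmid's inequality gives $\pb[R\ge\E R+t]\le e^{-2t^2/H}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sources}]
Let $d_h=\min\{N_h,D\}$ and $W=\sum_h\sqrt{d_h}\ge H$. Let $\Pi_h$ be the orthogonal projection on the span of the features of source $h$. It has rank $d_h$ almost surely, so $\E\Pi_h=(d_h/D)I_D$ by isotropy. Thus $A=\sum_h\Pi_h/\sqrt{d_h}$ is a sum of independent positive semidefinite matrices of norm at most $1$, with $\E A=(W/D)I_D$. For such a sum, the matrix Chernoff bound~\cite[Theorem 1.1]{Tro12} gives
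\[
\pb\big[\norm A\ge(1+\varepsilon)W/D\big]\le De^{-\varepsilon^2W/(3D)}\le1/D.
\]
Outside this event, the Cauchy--Schwarz inequality yields, for every unit vector $v$,
\[
\sum_h\norm{\Pi_hv}\le\sqrt{W\,v^TAv}\le W\sqrt{(1+\varepsilon)/D}\le P.
\]
Whatever the labels and the target, the gradient of source $h$ lies in the range of $\Pi_h$. Hence the sums $S(\alpha)$ and $M(\alpha)$, now taken over sources, satisfy $\norm{S(\alpha)}\le P$ and $\norm{M(\alpha)}\le P\Delta$.

For \geomed{}, each poisonous source holds one point with zero gradient, and Lemma~\ref{lem:median}(a) applies. For \clipmean{}, each holds one point with gradient $-M(\alpha)/P$, given by~\eqref{eq:invert} or by Lemma~\ref{lem:inversion}.
\end{proof}

\end{document}
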